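# A Short Convergence Proof for the Surrogate-Based Support Vector Machine Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The surrogate-based method (SBM) of Teng, Liu, Xie, Lu and Kang trains a support vector machine by a multiplicative update. Their main theorem states that, from any positive starting point, the whole iteration sequence converges to the unique minimizer of the dual cost. This paper gives a short, self-contained proof under the same hypotheses. The idea is to take any accumulation point and subtract a linear function from a multiple of the cost. Along the iteration, the resulting function controls the distance to that point, and once it is small it cannot increase. This forces convergence, and one limit in the update rule then gives both Kuhn-Tucker conditions. Ostrowski's theorem, the estimate on successive differences and the counting of accumulation points are all avoided.

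**Keywords**—surrogate; multiplicative update; Kuhn-Tucker (KT) conditions; Lyapunov function; global convergence

## I. INTRODUCTION

Training a support vector machine (SVM) amounts to solving a quadratic program. In the model of Mangasarian and Musicant [2], the only constraint on the dual variables is nonnegativity, which makes multiplicative updates a natural choice.

We first fix the notation. A prime denotes the transpose, $e$ is a vector of ones, $E$ is the identity matrix and $\|\cdot\|$ is the Euclidean norm. For vectors and matrices, "positive" and "nonnegative" are meant entrywise. With $M$ training points and a penalty parameter $\beta>0$, the dual problem is

$$\min_{u\ge 0}\ F(u)=\tfrac12\,u'Qu-e'u,\qquad Q=\frac{E}{\beta}+B'B+C'C. \tag{1}$$

If $A$ is the data matrix and $D$ is the diagonal matrix of labels, then $C=e'D$, and $B=A'D$ for a linear classifier or $B=K(A,A')D$ for a kernel $K$. In what follows, $B$ and $C$ may be any real matrices with $M$ columns.

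Teng et al. [1] proposed SBM for (1). Their convergence proof follows a scheme used by Lange and Carson [3] in tomography. The accumulation points form a connected set by a theorem of Ostrowski [4], and each face of the orthant has at most one of them in its relative interior. Hence there is only one.

Several related iterations have been analyzed. De Pierro [5] and Eggermont [6] treated the image space reconstruction algorithm, in which the matrix of the quadratic form is nonnegative. The matrix $Q$ need not be. Sha et al. [7], Brand and Chen [8], and Xiao and Chen [9] studied other multiplicative updates that allow entries of both signs. Gonzaga and Carlos [10] proved that the accumulation points of an affine-scaling method are optimal for nondegenerate convex programs. Recently, Chen and So [11] obtained convergence of entropic mirror descent from a scaled Kurdyka-Łojasiewicz inequality.

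The contribution of this paper is the proof of Theorem 1, which replaces the connectedness and counting argument by two inequalities for one explicit function. The other ingredients are known:

- The matrix bound in Lemma 1 is the one used by Lee and Seung [12]; see also [5] and [9, Lemma 2.3].
- The sign argument in Theorem 2 comes from [1], [3].
- Trapping a sequence near an accumulation point is familiar from the capture theorem [13] and from proofs based on the Łojasiewicz inequality [14]. Here we need neither a local minimum nor such an inequality.

No result from these works is assumed in the proofs.

## II. METHODOLOGY

### A. Splitting of the Cost Function

Choose any decompositions $B=B^+-B^-$ and $C=C^+-C^-$ into nonnegative matrices, and put

$$\begin{aligned}
P&=\frac E\beta+2\left[(B^+)'B^++(B^-)'B^-+(C^+)'C^++(C^-)'C^-\right],\\
R&=(B^++B^-)'(B^++B^-)+(C^++C^-)'(C^++C^-).
\end{aligned} \tag{2}$$

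Both matrices are symmetric and nonnegative, and $R$ is positive semidefinite. Expanding the products gives $Q=P-R$, so the gradient of $F$ is

$$g(u)=Pu-Ru-e. \tag{3}$$

Since $F$ is quadratic, all $u$ and $v$ satisfy

$$F(v)-F(u)-g(u)'(v-u)=\tfrac12(v-u)'Q(v-u)\ge\frac{\|v-u\|^2}{2\beta}. \tag{4}$$

### B. Update Rule

Setting to zero the partial derivatives of the surrogate in [1, (20)–(21)] gives the SBM iteration

$$u_j^{t+1}=u_j^t\,\frac{1+(Ru^t)_j}{(Pu^t)_j},\qquad j=1,\dots,M. \tag{5}$$

If $u^t$ is positive, the numerator is at least $1$ and the denominator is at least $u_j^t/\beta$. Thus $u^{t+1}$ is well defined and positive.

Formula (5) is [1, (22)] after correcting a misprint: the definitions of $L_2$ and $L_3$ are interchanged there, as [1, (21) and (23)] show. The shortened rule [1, (25)] and its code are the case $C^+=e'$, $C^-=0$ of (5). They are therefore covered too, although they correspond to $C=e'$ rather than $C=e'D$ in (1).

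## III. CONVERGENCE

The KT conditions for (1) at a point $z\ge0$ read

$$g_j(z)=0\quad\text{if } z_j>0, \tag{6}$$

$$g_j(z)\ge0\quad\text{if } z_j=0. \tag{7}$$

We make the same single assumption as [1].

**Assumption 1:** The starting point $u^0$ is positive.

All iterates are then positive. Write $d^t=u^{t+1}-u^t$.

**Lemma 1:** For every $t$,

$$F(u^{t+1})-F(u^t)\le-\frac12\sum_j|g_j(u^t)|\,|d_j^t|. \tag{8}$$

*Proof:* We drop the superscript $t$. By (3) and (5), $g_j(u)=-(Pu)_j\,d_j/u_j$, so

$$S:=\sum_j|g_j(u)|\,|d_j|=-g(u)'d=\sum_j\frac{(Pu)_j}{u_j}\,d_j^2 .$$

Because $R$ is positive semidefinite and $P$ is symmetric and nonnegative, the arithmetic-geometric mean inequality gives

$$d'Qd\le\sum_{i,j}P_{ij}d_id_j\le\frac12\sum_{i,j}P_{ij}\left(\frac{u_j}{u_i}d_i^2+\frac{u_i}{u_j}d_j^2\right)=S .$$

By (4), $F(u+d)-F(u)=-S+\tfrac12d'Qd\le-S/2$. ∎

**Theorem 1:** The sequence $\{u^t\}$ has a limit.

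*Proof:* By Lemma 1, $F(u^t)$ is nonincreasing. Since $F(u)\ge\|u\|^2/(2\beta)-e'u$, the sequence is bounded. Let $z$ be an accumulation point, so that $F(u^t)\ge F(z)$ for all $t$. Define

$$V(u)=4\,[F(u)-F(z)]-g(z)'(u-z). \tag{9}$$

From $F(u^t)\ge F(z)$ and (4), we get

$$V(u^t)\ge\frac{\|u^t-z\|^2}{2\beta}. \tag{10}$$

For all $u$ close enough to $z$, we have $|g_j(z)|\le2|g_j(u)|$ for every $j$. This is trivial if $g_j(z)=0$, and it follows from continuity otherwise. By (10), there is a $\delta>0$ such that these inequalities hold at $u=u^t$ whenever $V(u^t)<\delta$. For any such $t$, Lemma 1 gives

$$V(u^{t+1})-V(u^t)\le\sum_j\big(|g_j(z)|-2|g_j(u^t)|\big)\,|d_j^t|\le0. \tag{11}$$

Let $0<\varepsilon\le\delta$. Since $V$ is continuous and vanishes at the accumulation point $z$, some iterate satisfies $V(u^t)<\varepsilon$. By (11), so does every later iterate. As $\varepsilon$ is arbitrary, (10) shows that $u^t\to z$. ∎

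**Theorem 2:** The limit $z$ satisfies (6) and (7), and it is the unique global minimizer of (1).

*Proof:* Clearly $z\ge0$. By (3) and (5),

$$\frac{u_j^t}{u_j^{t+1}}=1+\frac{g_j(u^t)}{1+(Ru^t)_j}\ \longrightarrow\ 1+\frac{g_j(z)}{1+(Rz)_j}. \tag{12}$$

If $z_j>0$, the left side tends to $1$, which gives (6). If $g_j(z)<0$, the positive sequence $u_j^t$ is eventually increasing and cannot tend to $0$, which gives (7).

Hence $g(z)\ge0$ and $g(z)'z=0$. For every $u\ge0$ other than $z$, (4) yields

$$F(u)-F(z)\ge g(z)'u+\frac{\|u-z\|^2}{2\beta}>0.\qquad∎$$

## IV. COMPARISON

The simplest complete earlier argument that we know for (5) is the scheme of [1], [3]. The argument for a related update in the arXiv version of [9, Theorem 2.5] is brief, but it assumes that the limiting cost is the global minimum. That step needs a proof, because a multiplicative update can have nonoptimal fixed points on the boundary. Table I compares the steps of [1] with those above.

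TABLE I. THE STEPS OF THE TWO PROOFS

| Step | In [1] | In this paper |
|---|---|---|
| The cost decreases | Two nested surrogate constructions | Lemma 1 |
| The iterates are bounded | Lemma 2 | One line |
| Successive differences tend to zero | Lemmas 3 and 4 | Not needed |
| The accumulation set is connected | Lemma 1, quoted from Ostrowski | Not needed |
| Every accumulation point satisfies (6) | Theorem 1 | Not needed for convergence |
| The accumulation set is finite | Enumeration of faces in Theorem 2 | Not needed |
| The sequence converges | From the preceding four steps | Inequalities (10) and (11) |
| The limit is optimal | Lemma 5, Theorems 1 and 3 | The limit (12), then (4) |

The four omitted steps are not implicit in Theorem 1. Its proof uses only (4) and (8), so it applies to every sequence satisfying (8), even one that stops at an arbitrary point. In that generality there is no finite list of possible limits to count.

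The mechanism is different. By (4), the quantity $\tfrac12(u-z)'Q(u-z)$ differs from $F(u)-F(z)$ by a linear term, which involves only the coordinates with $g_j(z)\ne0$. Near $z$, any movement in these coordinates is paid for by a proportional decrease of the cost. The cost has almost no decrease left, so the iterates cannot leave.

## V. CONCLUSION

For every $\beta>0$, every decomposition of $B$ and $C$ into nonnegative parts, and every positive starting point, the SBM iterates remain positive, never increase the cost, and converge to the unique solution of (1). This is the main theorem of [1] at full strength. The proof consists of one descent inequality, one auxiliary function and one passage to the limit. Beyond elementary algebra and continuity, it uses only the Bolzano-Weierstrass theorem.

## REFERENCES

[1] Y. Teng, Y. Liu, X. Xie, B. Lu, and Y. Kang, "Surrogate-based support vector machine method."

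[2] O.L. Mangasarian and D.R. Musicant, "Lagrangian support vector machines," *J. Mach. Learn. Res.*, vol. 1, pp. 161-177, 2001.

[3] K. Lange and R. Carson, "EM reconstruction algorithms for emission and transmission tomography," *J. Comput. Assist. Tomogr.*, vol. 8, pp. 306-316, 1984.

[4] A.M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*. New York, USA: Academic Press, 1973.

[5] A.R. De Pierro, "On the convergence of the iterative image space reconstruction algorithm for volume ECT," *IEEE Trans. Med. Imag.*, vol. 6, pp. 174-175, 1987.

[6] P.P.B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, pp. 25-42, 1990.

[7] F. Sha, Y. Lin, L.K. Saul, and D.D. Lee, "Multiplicative updates for nonnegative quadratic programming," *Neural Comput.*, vol. 19, pp. 2004-2031, 2007.

[8] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. 18th IEEE Int. Conf. Image Processing*, pp. 2261-2264, 2011.

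[9] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

[10] C.C. Gonzaga and L.A. Carlos, "A primal affine-scaling algorithm for constrained convex programs," Report ES-238/90, COPPE, Federal University of Rio de Janeiro, 1990, revised 2002.

[11] H. Chen and A.M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[12] D.D. Lee and H.S. Seung, "Algorithms for non-negative matrix factorization," in *Adv. Neural Inform. Processing Syst. 13*, pp. 556-562, 2001.

[13] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed. Belmont, USA: Athena Scientific, 1999, Section 1.2.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531-547, 2005.
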